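# STRIDE: Achieving Preference-Aligned Pareto Stationarity with Near-Optimal Sample Complexity in Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For $S$ nonconvex objectives, each an average of $n$ losses, the STIMULUS algorithm of Liu et al. (2025) finds an $\epsilon$-Pareto-stationary point from $O(n+\sqrt n\,\epsilon^{-1})$ samples. However, this guarantee does not say which trade-off between the objectives is reached. We propose STRIDE (**s**tochastic **t**rust-**r**egion **i**ntegrated **de**scent), a family of algorithms whose output is Pareto-stationary and also stationary for a prescribed Chebyshev scalarization. For two objectives, this stronger guarantee costs $O(n\log n+\sqrt n\,\epsilon^{-1})$ samples. For every fixed $S\ge3$, we show that its optimal cost is

$$n+n^{\frac34-\frac1{2(S-1)}}\epsilon^{-1}$$

up to a factor $n^{o(1)}$, with a lower bound against all randomized algorithms. Thus the exponent $1/2$ can be kept exactly when $S\le3$. Previous variance-reduced methods for this task need $O(n+n^{4/5}\epsilon^{-1})$ samples. We also determine the cost at every coarser preference tolerance. At tolerance of order $\sqrt n\,\epsilon$, the STIMULUS complexity suffices for every $S$.

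## 1 Introduction

**1) Background of multi-objective learning:** We study the multi-objective optimization (MOO) problem

$$\min_{x\in\mathbb R^d}F(x)=[f_1(x),\dots,f_S(x)],\qquad f_s=\frac1n\sum_{j=1}^nf_{sj},$$

where $S\ge2$ and the losses are smooth and nonconvex. The usual target is a Pareto-stationary point, at which some convex combination of the gradients vanishes. This target is weak: a stationary point of $f_1$ qualifies however poor the other objectives are.

**2) Motivating application: learning with target losses.** Suppose a ranking model has a target loss $f_s^{\rm ref}$ for each of several relevance labels. Its designer wants to reduce the largest shortfall,

$$\Phi(x)=\max_s\,[f_s(x)-f_s^{\rm ref}].$$

This is the Chebyshev scalarization (Miettinen, 1999). Preference weights can be included by rescaling the objectives. Here the gradient combination should involve only objectives whose shortfall is within a tolerance $\delta$ of the largest.

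**3) Related works and motivation:** Multi-gradient descent (MGD) uses $O(n\epsilon^{-1})$ samples (Fliege et al., 2019). Liu et al. (2025) reduced this to $O(n+\sqrt n\,\epsilon^{-1})$ with the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018). Later stochastic analyses, such as Chen (2026), also target plain Pareto stationarity. The dependence on $n$ and $\epsilon$ cannot be lowered, even for one objective (Peng et al., 2026). We therefore strengthen the conclusion.

Preference-guided methods include those of Momma et al. (2022) and Lin et al. (2024). The latter smooths $\Phi$, which makes the smoothness constant grow as $\delta$ shrinks. The closest finite-sum results are the variance-reduced prox-linear methods of Zhang and Xiao (2022) and Wu and Grimmer (2024). They apply to $\Phi$ and use $O(n+n^{4/5}\epsilon^{-1})$ samples, up to logarithms. To our knowledge, this is the best published bound for $\Phi$ that is linear in $\epsilon^{-1}$. This leaves the following question.

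> **(Q)** When can a prescribed trade-off be reached at the sample cost of plain Pareto stationarity, and what does it cost otherwise?

**Table 1.** Sample complexities for $L=\Delta=1$. The last two rows assume a fixed $S\ge3$.

| Method | Guarantee | Samples |
|---|---|---|
| MGD | Pareto only | $O(n/\epsilon)$ |
| STIMULUS | Pareto only | $O(n+\sqrt{Sn}/\epsilon)$ |
| Variance-reduced prox-linear | gradient mapping of $\Phi$ | $O(n+n^{4/5}/\epsilon)$ |
| **STRIDE** | $\delta=\sqrt n\,\epsilon$ | $O(n+\sqrt{n\log S}/\epsilon)$ |
| **STRIDE-B** ($S=2$) | $\delta=\epsilon$ | $O(n\log n+\sqrt n/\epsilon)$ |
| **STRIDE⁺** | $\delta=\epsilon$ | $n^{o(1)}\big(n+n^{\frac34-\frac1{2(S-1)}}/\epsilon\big)$ |
| **Lower bound** | $\delta=\epsilon$ | $\Omega\big(n+n^{\frac34-\frac1{2(S-1)}}/\epsilon\big)$ |

**4) Technical challenges:** (1) Identifying the worst objectives requires function values, which are more expensive to track than gradients. We avoid tracking them precisely and search over their unknown error instead. (2) This error drifts during the search, and the algorithm is not told when a guess is correct. (3) A matching lower bound must make both estimating and guessing the error expensive.

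**5) Main contributions:**

- We strengthen the nonconvex theorem of Liu et al. at no extra cost. STRIDE adds a preference guarantee and reduces the factor $\sqrt S$ to $\sqrt{\log S}$ (Theorem 1).
- We reach the fine tolerance $\delta=\epsilon/L$ with leading term $\sqrt n/\epsilon$ for two objectives and $n^{1/2+o(1)}/\epsilon$ for three (Theorems 2 and 3).
- We determine the optimal exponent for every fixed $S$ and every $\delta\ge\epsilon/L$ (Theorems 3 and 4, Corollary 1).

## 2 Preliminaries

Let $C$ be the probability simplex in $\mathbb R^S$.

**Definition 1 ($\epsilon$-Stationarity).** A point $x$ is $\epsilon$-Pareto-stationary if $\|\sum_s\lambda_s\nabla f_s(x)\|^2\le\epsilon$ for some $\lambda\in C$.

**Definition 2 (Preference-Aligned Stationarity).** A pair $(x,\lambda)$ with $\lambda\in C$ is an *$(\epsilon,\delta)$-certificate* if

$$\Big\|\sum_s\lambda_s\nabla f_s(x)\Big\|^2\le\epsilon,\qquad f_s(x)-f_s^{\rm ref}\ge\Phi(x)-\delta\quad\text{whenever }\lambda_s>0.$$

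Definition 1 is the case $\delta=\infty$. For example, take $f_1=(x-1)^2$, $f_2=(x+1)^2$ and $f^{\rm ref}=0$. All of $[-1,1]$ is Pareto-stationary, but a certificate with $\epsilon<4$ has $|x|\le\delta/4$.

A certificate also bounds the prox-linear gradient mapping. Let $p_+$ minimize

$$\mathcal M(p)=\max_s[f_s(x)-f_s^{\rm ref}+\langle\nabla f_s(x),p\rangle]+\tfrac M2\|p\|^2.$$

Averaging with $\lambda$ gives $\min\mathcal M\ge\mathcal M(0)-\delta-\epsilon/(2M)$. Strong convexity then gives $\|Mp_+\|^2\le\epsilon+2M\delta$. For $M=O(L)$ and $\delta=\epsilon/L$, this is the criterion of Zhang and Xiao (2022), up to a constant.

**Definition 3 (Sample Complexity).** An incremental first-order oracle (IFO) call at $(j,x)$ returns $f_{sj}(x)$ and $\nabla f_{sj}(x)$ for all $s$. Sample complexity counts these calls. A *full pass* consists of all $n$ calls at one point.

Liu et al. use only the gradients. We also use the values, on which Definition 2 depends.

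With $L$ and $\Delta$ as in Assumptions 1 and 2 below, put

$$k=S-1,\quad T=\frac{L\Delta}\epsilon,\quad m=\frac{L\delta}\epsilon,\quad R=\max\Big\{1,\frac n{m^2}\Big\},\quad \beta_S=\max\Big\{0,\frac{S-3}{4(S-1)}\Big\}.$$

We assume $m\ge1$. In the algorithms and proofs, we replace $f_{sj}(x)$ by $(L/\epsilon)[f_{sj}(\sqrt\epsilon\,x/L)-f_s^{\rm ref}]$. Then $L=\epsilon=1$, $\delta=m$, $\Delta=T$ and $f^{\rm ref}=0$.

## 3 The STRIDE Algorithm Family

### 3.1 The STRIDE Algorithm

A *state* $(x,v,U)$ consists of a point $x$, estimates $v_s$ of $f_s(x)$, and estimates $u_s$ of $\nabla f_s(x)$. Its *value error* is $e=v-F(x)$, and its *gradient error* is $\max_s\|u_s-\nabla f_s(x)\|$. Its *offset* is

$$\rho=(e_S-e_1,\dots,e_S-e_k)\in\mathbb R^k.$$

The state is *$h$-calibrated* if $\|\rho\|_\infty\le h$. Adding $(c,0)$ to $v$ changes the offset to $\rho-c$.

A *step* of radius $r$ solves a linear minimax model, as in Madsen (1975). It computes a saddle point $(p,\lambda)$ of

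$$\min_{\|p\|\le r}\max_{\lambda\in C}\sum_s\lambda_s(v_s+\langle u_s,p\rangle)$$

and sets $v_s^+=v_s+\langle u_s,p\rangle$. If $\max_sv_s^+\le\max_sv_s-r/2$, the step is *accepted* and $(x,v)$ becomes $(x+p,v^+)$. Otherwise it is *rejected*: the state is unchanged and $(x+p,\lambda)$ is recorded as a *candidate*.

We keep $\ell$ copies of the SPIDER estimator, all initialized at the input $U$. After an accepted step from $x$ to $x+p$, each copy $a$ draws its own batch $\mathcal A_a$ of $144N$ independent uniform indices and sets

$$u_s^a\leftarrow u_s^a+\frac1{144N}\sum_{j\in\mathcal A_a}[\nabla f_{sj}(x+p)-\nabla f_{sj}(x)].$$

Then $u_s$ is the *median* of $u_s^1,\dots,u_s^\ell$. The median of a list is a member at which the smallest ball containing more than half of the list can be centered (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016).

The routine $\mathrm{Walk}(r,N)$ takes such steps. At its $N$th accepted step it *advances*, returning the new point without updating $U$. At its first rejected step it *stalls*.

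> **Algorithm 1: STRIDE and its variants.**
> Input: $x=x_0$, an inner routine, a threshold $P>0$ and a probability $\alpha$. Repeat the following round.
> 1. Compute the exact state at $x$ by a full pass, and run the inner routine from it.
> 2. If it advances to $y$, make a full pass at $y$. Set $x\leftarrow y$ if $\Phi(y)\le\Phi(x)-P$.
> 3. If it stalls, then with probability $\alpha$ extract one candidate and test it by a full pass. If it is a certificate, output it and stop.

STRIDE uses $\mathrm{Walk}(r,N)$ with

$$r=1/100,\quad\ell=\lceil\log_2(2S)\rceil,\quad N=\lceil\sqrt{n/\ell}\,\rceil,\quad P=Nr/4,\quad\alpha=1.$$

Extraction returns the only candidate.

### 3.2 The STRIDE-B Algorithm

For two objectives the offset is a scalar, so we can sweep across it. Set

$$r=1/100,\quad\kappa=6r^2,\quad\ell=2,\quad N=\lceil\sqrt n\rceil,\quad P=Nr/4,\quad\alpha=1/\lceil\log_2(N+1)\rceil.$$

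Modify the walk as follows.

- After an accepted step, subtract $\kappa$ from $v_1$.
- After a rejected step, add $1/4$ to $v_1$ and continue.
- With $t$ accepted and $A$ rejected steps so far, advance when $t=N$ and stall when $A/4>2\kappa t$.

Let $\rho^{(a)}$ be the offset at the $a$th rejection, before the addition. A full pass at the stored point reveals it. To extract a candidate, start from $(a_-,a_+)=(0,A)$ and bisect. A midpoint $a$ replaces $a_-$ if $\rho^{(a)}>1/4$, and replaces $a_+$ otherwise. When $a_+=a_-+1$, return candidate $a_+$.

### 3.3 The STRIDE⁺ Algorithm

For $S\ge3$ we sweep a $k$-dimensional grid recursively. The sweep resembles the search for an invisible evader in a graph (Parsons, 1978). Replace $m$ by $\min\{m,\sqrt n\}$, so that $R=n/m^2$, and set

$$J=\lceil\sqrt{\ln(2R)}\,\rceil,\quad g=\lfloor R^{1/(4kJ)}\rfloor+1,\quad B=g^4,\quad W=2g^{k-2},\quad G=BW,$$

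$$H=(6B)^k,\quad r=\frac1{500B},\quad N=\Big\lfloor\frac m{48r^2}\Big\rfloor,\quad\ell=\lceil\log_2(10SH^J)\rceil.$$

For levels $0\le i\le J$, the calibration radius, gradient accuracy, travel distance and progress are

$$h_i=\frac m8B^i,\qquad\gamma_i=\frac r{W^i},\qquad D_i=NrG^i,\qquad P_i=\frac{D_i}{2^{i+2}}.$$

A level-$i$ *link* builds a state at $y$ from a state $(x^0,v^0,U^0)$, using the first-order correction of Zhang and Xiao (2022). It draws $\ell$ independent batches of $b_i=(24BD_i/\gamma_i)^2$ uniform indices. Let $\hat u_s$ and $\hat v_s$ be the medians of the batch means of, respectively,

$$\nabla f_{sj}(y)-\nabla f_{sj}(x^0),\qquad f_{sj}(y)-f_{sj}(x^0)-\langle\nabla f_{sj}(x^0),y-x^0\rangle.\tag{1}$$

The new state has $u_s=u_s^0+\hat u_s$ and $v_s=v_s^0+\langle u_s^0,y-x^0\rangle+\hat v_s$.

Let $\mathrm{Sweep}_0=\mathrm{Walk}(r,N)$.

> **Algorithm 2: $\mathrm{Sweep}_i$, for $i\ge1$.**
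> Start at the input state with pointer $a_1=-B$. Repeat the following *scan*.
> 1. For each $(a_2,\dots,a_k)\in\{-2B,\dots,2B\}^{k-1}$ in turn, call $\mathrm{Sweep}_{i-1}$ on $(x,v+h_{i-1}(a,0),U)$, where $(x,v,U)$ is the current state. If this child stalls, go to the next $a$. If it advances to $y$, replace the current state by a link from the **input** state to $y$, and call again with the same $a$.
> 2. Abort the scan after its $W$th advance and link, and decrease $a_1$ by one. If the scan instead completes, increase $a_1$ by one.
>
> At the $G$th advance overall, **advance** with that child's point. If $a_1$ reaches $2B+1$, **stall**.

STRIDE⁺ uses $\mathrm{Sweep}_J$ with $P=P_J$ and $\alpha=1$. To extract from a stalled level-$i$ call, make full passes at the at most $G$ starting points of its children. Select a stalled child whose input was $h_{i-1}$-calibrated, and recurse down to a level-0 candidate. If there is no such child, extraction fails.

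## 4 Preference-Aligned Stationarity Convergence Analysis

**Assumption 1 (Mean-Square Smoothness).** For all $s,x,y$,

$$\frac1n\sum_j\|\nabla f_{sj}(x)-\nabla f_{sj}(y)\|^2\le L^2\|x-y\|^2.$$

**Assumption 2 (Bounded Gap).** $\Phi(x_0)-\inf\Phi\le\Delta$.

Liu et al. state smoothness only for $f_s$, but the SPIDER bound in their Lemma 1 requires Assumption 1. Their condition that one objective be bounded below implies Assumption 2. In particular, for $f^{\rm ref}=F(x_0)$ one may take $\Delta=\min_s[f_s(x_0)-\inf f_s]$.

### 4.1 Convergence of STRIDE

**Theorem 1 (Any Number of Objectives).** Under Assumptions 1 and 2, if $\delta\ge\sqrt n\,\epsilon/L$, then STRIDE outputs an $(\epsilon,\delta)$-certificate with expected sample complexity

$$O\big(n+\sqrt{n\log S}\;L\Delta/\epsilon\big).$$

Two comparisons with STIMULUS are useful. **1)** The output is always $\epsilon$-Pareto-stationary, so Theorem 1 implies the nonconvex sample complexity of Liu et al. **2)** Their proof gives a factor $(SL^2\eta^2+1)/\eta$ for step size $\eta$, which is at least $2L\sqrt S$.

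### 4.2 Convergence of STRIDE-B

**Theorem 2 (Two Objectives).** Under Assumptions 1 and 2, if $S=2$ and $\delta\ge\epsilon/L$, then STRIDE-B outputs an $(\epsilon,\delta)$-certificate with expected sample complexity

$$O\big(n\log(2n)+\sqrt n\,L\Delta/\epsilon\big).$$

### 4.3 Convergence and Optimality of STRIDE⁺

The next two theorems are our main results. The positive constants $C_S$ and $c_S$ depend only on $S$.

**Theorem 3 (Upper Bound).** Under Assumptions 1 and 2, if $S\ge3$ and $\delta\ge\epsilon/L$, then STRIDE⁺ outputs an $(\epsilon,\delta)$-certificate with expected sample complexity at most

$$e^{C_S\sqrt{\ln(2R)}}\big(n+\sqrt n\,R^{\beta_S}L\Delta/\epsilon\big).$$

**Theorem 4 (Lower Bound).** Let $S\ge3$, $L\Delta/\epsilon\ge2$ and $\epsilon/L\le\delta\le\sqrt n\,\epsilon/L$. Consider any randomized algorithm making at most

$$c_S\big(n+\sqrt n\,R^{\beta_S}L\Delta/\epsilon\big)$$

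IFO calls. In sufficiently large dimension, there is an instance satisfying Assumptions 1 and 2 on which it outputs an $(\epsilon,\delta)$-certificate with probability at most $1/3$. In this instance, $f_s(x_0)-\inf f_s\le\Delta$ for every $s$.

The remaining cases, $S=2$ or $\delta>\sqrt n\,\epsilon/L$, have $R^{\beta_S}=1$. For these we use Theorem 3.1 of Peng et al. (2026). It gives universal constants $n_0,c_0,p_0>0$ with the following property. If $n\ge n_0$ and $\epsilon\le c_0L\Delta$, a randomized algorithm needs $\Omega(n+\sqrt nL\Delta/\epsilon)$ calls to find $\|\nabla f\|^2\le\epsilon$ with fixed failure probability below $p_0$. Here $f$ ranges over averages of $n$ individually $L$-smooth functions with gap at most $\Delta$.

Applying this to $S$ identical objectives, and converting expected cost to a fixed budget by Markov's inequality, gives the following.

**Corollary 1 (Optimal Sample Complexity).** Fix $S\ge2$. Let $\delta\ge\epsilon/L$, and let $n$ and $L\Delta/\epsilon$ exceed universal constants. Up to a factor $n^{o(1)}$, the minimax expected cost of an $(\epsilon,\delta)$-certificate is

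$$n+\sqrt n\,\frac{L\Delta}\epsilon\Big(1+\frac{n\epsilon^2}{L^2\delta^2}\Big)^{\beta_S}.$$

Two consequences follow. **1)** At $\delta=\epsilon/L$, the exponents of $n$ in the second term are $\frac12,\frac12,\frac7{12},\frac58$ for $S=2,3,4,5$. **2)** For $S\ge4$, the tolerance in Theorem 1 is sharp: any $\delta=o(\sqrt n\,\epsilon/L)$ forces a cost of $\omega(\sqrt n\,L\Delta/\epsilon)$.

## 5 Conclusion

We strengthened the nonconvex STIMULUS guarantee to stationarity at a prescribed trade-off and found the optimal exponent of its cost. The factor $n^{o(1)}$ remains open, as does the lower bound for individually smooth losses. STRIDE⁺ has large constants, and we make no empirical claims. We do not address the strongly convex setting.

## A Proof of Convergence of STRIDE

All proofs use the normalized units of Section 2, in which each $f_s$ is $1$-smooth. Write $\Phi_e(y)=\max_s[f_s(y)+e_s]$.

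We use one property of the median. If more than half of a list lies within distance $\zeta$ of $w$, then its median lies within $3\zeta$ of $w$. Indeed, the median's ball has radius at most $2\zeta$ and contains one of these members.

**Lemma 1 (One Step).** Let $r\le1/100$, and suppose the gradient error is at most $2r$.

(a) The error $v^+-F(x+p)$ differs from $e$ by at most $3r^2$ in each coordinate.

(b) If the step is rejected at an $m/4$-calibrated state, its candidate is a certificate.

*Proof.* (a) Smoothness gives $|f_s(x+p)-f_s(x)-\langle u_s,p\rangle|\le2r^2+r^2/2$.

(b) At a saddle point, $\lambda$ is supported on the maximizers of $v^+$, and

$$\max_sv_s^+=\lambda^\top v-r\Big\|\sum_s\lambda_su_s\Big\|.$$

Rejection therefore gives $\|\sum_s\lambda_su_s\|<1/2$. Hence $\|\sum_s\lambda_s\nabla f_s(x+p)\|\le1/2+3r\le1$.

Any two coordinates of $e$ differ by at most $m/2$. By (a), $\lambda_s>0$ then implies $\Phi(x+p)-f_s(x+p)\le m/2+6r^2\le m$. ∎

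Call a walk *accurate* if, at every state from which it takes a step, each $u_s-\nabla f_s(x)$ is within $r$ of its initial value.

**Lemma 2 (Gradient Estimates).** Conditionally on its input, a walk is accurate with probability at least $1-S2^{-\ell}$. It uses at most $288\ell N(N-1)$ calls. Both claims also hold for the walk of Section 3.2.

*Proof.* There are at most $N-1$ updates, each costing $288\ell N$ calls.

Fix $s$. Let $M_t^a$ be the change in $u_s^a-\nabla f_s(x)$ after $t$ updates, held constant once the walk ends. Given the past, the next increments are centered and independent across $a$. Each has second moment at most $r^2/(144N)$. Thus

$$Y_t^a=\|M_t^a\|^2+\frac{(N-t)r^2}{144N},\qquad0\le t\le N,$$

is a nonnegative supermartingale with $Y_0^a=r^2/144$.

Call copy $a$ *bad* if $\|M_t^a\|>r/3$ at some time, and freeze $Y^a$ at the first such time. By conditional independence, the product of the frozen processes over any set $I$ of copies is a supermartingale. By Markov's inequality, all copies in $I$ are bad with probability at most $16^{-|I|}$.

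So at least half of the copies are bad with probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$. The median property and a union bound over $s$ finish the proof. ∎

**Lemma 3 (One Walk).** Let $r\le1/100$ and $48r^2N\le m$. Consider an accurate run of $\mathrm{Walk}(r,N)$ from a state at $x$ with value error $e$ and gradient error at most $r$.

(a) If it advances to $y$, then $\Phi_e(y)\le\Phi_e(x)-Nr/4$.

(b) If it stalls and its input is $m/8$-calibrated, then its candidate is a certificate.

*Proof.* Lemma 1 applies at every step. Initially $\max_sv_s=\Phi_e(x)$. After $N$ accepted steps, this maximum has fallen by at least $Nr/2$, while each value error has changed by at most $3r^2N\le Nr/4$. This proves (a).

During the walk the offset changes by at most $6r^2N\le m/8$. Lemma 1(b) then proves (b). ∎

Call a round *good* if it advances with decrease at least $P$, or if it stalls and extraction would yield a certificate.

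**Lemma 4 (Outer Loop).** Suppose that, given the past, each round is good with probability at least $1/2$ and has expected cost at most $Q$. Then Algorithm 1 has expected cost at most $2Q(T/P+1/\alpha)$.

*Proof.* Since moves are verified, at most $T/P$ good rounds advance. Each good stalled round ends the run with probability $\alpha$, so their expected number is at most $1/\alpha$. The expected number of rounds is at most twice the expected number of good rounds. Summing the conditional costs gives the claim. ∎

**Proof of Theorem 1.** Here $48r^2N\le\sqrt n\le m$ and $S2^{-\ell}\le1/2$. Each round starts at an exact state, so it is good with probability at least $1/2$ by Lemmas 2 and 3. It costs $O(n)$, because $\ell N(N-1)\le2\ell(N-1)^2\le2n$. Lemma 4 gives $O(n+nT/N)=O(n+\sqrt{n\ell}\,T)$. ∎

## B Proof of Convergence of STRIDE-B

**Proof of Theorem 2.** The walk is accurate with probability at least $1/2$. We show that the round is then good.

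Initially $\rho=0$. By Lemma 1(a), an accepted step together with its subtraction changes $\rho$ by an amount in $[0,2\kappa]$. A rejection lowers $\rho$ by $1/4$.

*Suppose the walk stalls.* Then

$$\rho^{(1)}\ge0,\qquad\rho^{(a+1)}\ge\rho^{(a)}-\tfrac14,\qquad\rho^{(A)}\le2\kappa t-\tfrac{A-1}4<\tfrac14.$$

Bisection returns an index $a$ with $\rho^{(a)}\le1/4$ such that either $a=1$ or $\rho^{(a-1)}>1/4$. In both cases $\rho^{(a)}\in[0,1/4]$. Candidate $a$ is a certificate by Lemma 1(b).

*Suppose the walk advances to $y$.* Then $A/4\le2\kappa N$, so the final values satisfy $\max_sv_s\le\Phi(x)-Nr/2+2\kappa N$. Rejections never decrease a value error, so each final $e_s$ is at least $-(3r^2+\kappa)N$. Hence

$$\Phi(y)\le\Phi(x)-N(r/2-21r^2)\le\Phi(x)-P.$$

Finally, $A\le8\kappa N+1\le N+1$ on every run. Bisection therefore uses at most $1/\alpha$ full passes, and the expected cost of a round is $O(n)$. Lemma 4 gives $O(n\log(2n)+\sqrt n\,T)$. ∎

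## C Proof of Convergence of STRIDE⁺

The parameters satisfy $48r^2N\le m$, $Nr\ge m/(96r)\ge5Bm$ and $W\ge2$. Therefore, for $i\ge1$,

$$\gamma_iD_i\le h_i/6,\qquad2\gamma_i\le\gamma_{i-1},\qquad P_{i-1}\ge(Nr/4)B^{i-1}\ge10h_i.\tag{2}$$

By induction, the current point of a level-$i$ call always stays within $D_i$ of its input point.

Call a level-$i$ link *accurate* if, for every $s$, the estimates $\hat u_s$ and $\hat v_s$ are within $\gamma_i$ and $h_{i-1}/24$, respectively, of the averages of (1) over all $j$.

**Lemma 5 (Links).** Given the past, a link is accurate with probability at least $1-2S2^{-\ell}$.

*Proof.* The first quantity in (1) has second moment at most $D_i^2$. The second equals

$$\int_0^1\langle\nabla f_{sj}(x^0+t(y-x^0))-\nabla f_{sj}(x^0),\,y-x^0\rangle\,dt,$$

so its second moment is at most $D_i^4/4$ by Minkowski's inequality.

By (2), the batch means have root-mean-square errors at most $\gamma_i/(24B)$ and $\gamma_iD_i/(48B)\le h_{i-1}/288$. Each error therefore exceeds one third of its tolerance with probability at most $1/16$. The batches are independent, so at least half of them fail with probability at most $2^{-\ell}$. Apply the median property to each of the $2S$ estimates. ∎

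**Lemma 6 (Sweeps).** Consider a level-$i$ call from a state at $x^0$ with value error $e^0$ and gradient error at most $\gamma_i$. Suppose all walks and links inside it are accurate.

(a) If it advances to $y$, then $\Phi_{e^0}(y)\le\Phi_{e^0}(x^0)-P_i$.

(b) If it stalls and its input is $h_i$-calibrated, then extraction yields a certificate.

*Proof.* Level $0$ is Lemma 3. Let $i\ge1$ and $h=h_{i-1}$. Every current state has gradient error at most $2\gamma_i\le\gamma_{i-1}$, so the induction hypothesis applies to every child.

A current state at $x$ has value error

$$e_s=e_s^0+\langle u_s^0-\nabla f_s(x^0),x-x^0\rangle+\zeta_s,\qquad|\zeta_s|\le h/24.$$

By (2), it follows that

$$\|e-e^0\|_\infty\le h_i/4.\tag{3}$$

Two current states in the same scan, including its first and last, are at distance at most $WD_{i-1}=D_i/B$. Their value errors differ by at most $h/6+2h/24=h/4$. Thus

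$$\text{offsets within one scan differ by at most }h/2\text{ in each coordinate.}\tag{4}$$

(a) At most $B$ scans are aborted, so every child uses $\|a\|_\infty\le2B$. By (3), its input value error $e'$ satisfies $\|e'-e^0\|_\infty\le9h_i/4$. An advancing child lowers $\Phi_{e'}$ by at least $P_{i-1}$. It therefore lowers $\Phi_{e^0}$ by at least $P_{i-1}-9h_i/2\ge P_{i-1}/2$. After $G$ advances the decrease is at least $GP_{i-1}/2=P_i$.

(b) By induction, it suffices to find a stalled child with an $h$-calibrated input. Suppose there is none. By (3), every current offset satisfies $\|\rho\|_\infty\le3Bh/2$. We claim that, initially and after every scan,

$$\rho_1\ge(a_1-\tfrac12)h.\tag{5}$$

Initially this holds because $a_1=-B$ and $\rho_1\ge-Bh$. An aborted scan preserves (5), since $\rho_1$ falls by at most $h/2$ and $a_1$ falls by one.

Now consider a completed scan with initial offset $\rho$. Choose integers $a_2,\dots,a_k$ with $|\rho_l-a_lh|\le h/2$. They lie in $[-2B,2B]$, so the scan contains a stalled child with this $a$. Let $\rho'$ be the current offset when that child was called. Its input offset is $\rho'-ha$. By (4) and (5),

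$$|\rho'_l-a_lh|\le h\quad(l\ge2),\qquad\rho'_1-a_1h\ge-h.$$

The input is not $h$-calibrated, so $\rho'_1>(a_1+1)h$. By (4), the first offset coordinate exceeds $(a_1+\frac12)h$ at the end of the scan. This is (5) for the increased pointer.

The call stalls at $a_1=2B+1$. There (5) contradicts $\|\rho\|_\infty\le3Bh/2$. ∎

**Proof of Theorem 3.** On every run, a call has at most $B$ aborted scans, at most $4B+1$ completed scans, and at most one unfinished scan. Its number of children is therefore at most

$$(5B+2)(4B+1)^{k-1}+G\le(6\cdot5^{k-1}+2)B^k\le H.$$

A round thus contains at most $H^J$ walks and $2H^J$ links. By Lemmas 2 and 5, all are accurate with probability at least $1-5SH^J2^{-\ell}\ge1/2$. By Lemma 6, the round is then good.

Let $Q_i$ be the largest possible cost of a level-$i$ call. We have $Q_0\le288\ell N^2$ and $Q_i\le HQ_{i-1}+2G\ell b_i$. Since $D_i/\gamma_i=N(4g^{2k})^i$,

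$$b_i=576B^2N^2(16B^k)^i\le576B^2N^2H^i.$$

Consequently,

$$Q_J\le\ell N^2H^J(288+1152JGB^2).$$

Next, $g\le2R^{1/(4kJ)}$ gives $H^J\le96^{kJ}R$. Each of $96^{kJ}$, $B$, $G$, $J$, $\ell$ and $N/m$ is $e^{O_S(\sqrt{\ln(2R)})}$. Extraction uses at most $JG$ full passes. Since $m^2R=n$, a round costs at most $n\,e^{O_S(\sqrt{\ln(2R)})}$.

Finally, $g\ge R^{1/(4kJ)}$ gives

$$P_J=\frac{Nr}4\,g^{(k+2)J}\ge mR^{\frac{k+2}{4k}},\qquad\text{so}\qquad\frac n{P_J}\le\sqrt n\,R^{\frac{k-2}{4k}}=\sqrt n\,R^{\beta_S}.$$

Lemma 4 completes the proof. ∎

## D Proof of the Lower Bound

We use a chain of hidden directions, following Carmon et al. (2020) and Arjevani et al. (2023), and add up stage costs as in Peng et al. (2026). The new ingredient is the connection between stages. Crossing one block shifts the objective values by a vector stored in a single sample. The next block is revealed by a gate located where the shifted objectives balance. An algorithm must either find the sample or guess the location.

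In this appendix, implicit constants depend only on $S$.

**Parameters.** Partition $[n]$ into $\Gamma=\lfloor m^2\rfloor$ groups, each of size at least $n/(2m^2)$. Put

$$\nu=\lceil(n/\Gamma)^{1/k}\rceil,\qquad h=m\nu,\qquad q=C_1n^{1/4}h^{1/2},$$

where $C_1\ge2$ depends only on $S$ and is fixed in Lemma 8. Since $k\ge2$, we have $\nu\le3R^{1/k}$ and $m\le h\le3\sqrt n$. Hence

$$q\ge2m,\qquad h/q\le2/C_1,\qquad nh^2\le q^4,\qquad n/q=\Omega(\sqrt n\,R^{\beta_S}).\tag{6}$$

Let $K\ge2$. The variables are blocks $x_1,\dots,x_K\in\mathbb R^{d_0}$ and $z\in\mathbb R^k$. The starting point is the origin. Draw the following independently and uniformly:

- for $i\le K$, a coordinate $\pi_i\in[d_0]$;
- for $i<K$, a triple $\xi_i=(j_i,I_i,\sigma_i)$, where $j_i\in[n]$, $I_i$ is a group, and $\sigma_i\in\{4m,8m,\dots,4m\nu\}^k$.

Define

$$\tau_i=\sum_{l\le i}\sigma_l,\qquad r_i=\sqrt{m^2+\|x_i\|^2},\qquad y_i=2x_{i,\pi_i}-r_i.$$

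**Auxiliary functions.** Fix a smooth $\chi:\mathbb R^k\to[0,1]$ equal to $1$ when $\|w\|_\infty\le1$ and to $0$ when $\|w\|_\infty\ge2$. Set $\Lambda=2S(27\sup\|\nabla\chi\|+1)$ and $Z=4k\Lambda hK$. For $s\le k$, let $a_s$ be $\Lambda$ times the $s$th unit vector of $\mathbb R^k$, and let $a_S=-\sum_{s\le k}a_s$.

Choose smooth nondecreasing functions as follows.

| Function | Properties | First derivative | Second derivative |
|---|---|---|---|
| $\theta$ | $0$ on $(-\infty,0]$; $1$ on $[m,\infty)$ | $O(1/m)$ | $O(1/m^2)$ |
| $\psi$ | $0$ on $(-\infty,q/2]$; $1$ on $[q,\infty)$ | $O(1/q)$ | $O(1/q^2)$ |
| $\phi$ | $0$ on $(-\infty,0]$; slope $1$ on $[m,q]$; at most $2q$ | $\le1$ | $O(1/m)$ |
| $\eta$ | values in $[0,9m]$; slope $1$ on $[-6m,m]$ | $\le1$ | $O(1/m)$ |
| $\varsigma$ | identity on $[-3Z,\infty)$; at least $-4Z$ | $\le1$ | $O(1/Z)$ |

Each is obtained by rescaling or integrating a fixed smooth step, so the constants in the table are absolute.

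**The instance.** Define a common part and, for $i<K$, a gate:

$$f^0=\sum_{i\le K}[r_i-3\phi(y_i)]-3\eta(y_1)-3\sum_{i<K}\eta(y_i)\theta(y_{i+1}),$$

$$\Xi_i=3\,\theta(y_i)\,\chi\big((z-\tau_i)/m\big)\,\eta(y_{i+1}).$$

The losses are

$$f_{sj}=f^0+\varsigma(\langle a_s,z\rangle)-\sum_{i:\,j\in I_i}\frac n{|I_i|}\Xi_i-n\sum_{i:\,j_i=j}\langle a_s,\sigma_i\rangle\psi(y_i).\tag{7}$$

We call the terms of the last sum *shifts*. With $\tau(x)=\sum_{i<K}\sigma_i\psi(y_i)$, averaging gives

$$f_s=f^0-\sum_{i<K}\Xi_i+\varsigma(\langle a_s,z\rangle)-\langle a_s,\tau(x)\rangle,\qquad|\langle a_s,\tau(x)\rangle|\le Z.$$

**Lemma 7 (Regularity).** The instance satisfies Assumption 1 with a constant $L_0=O(1)$. Moreover, $f_s(0)-\inf f_s=O(Kq)$ for every $s$, and $\Phi(0)-\inf\Phi=O(Kq)$.

*Proof.* All $f_s(0)$ are equal and at most $Km$. Also $f_s\ge-O(Kq)-5Z$, and $Z=O(Kq)$. This gives both gap bounds.

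For smoothness, it suffices to show $\frac1n\sum_j\|\nabla^2f_{sj}\,w\|^2=O(\|w\|^2)$ at every point and for every $w$. Integration along segments and Jensen's inequality then give Assumption 1. We use $\|\nabla y_i\|\le3$ and $\|\nabla^2y_i\|=\|\nabla^2r_i\|\le1/r_i\le1/m$, and bound the parts of (7) separately.

*Common terms.* Each term of $f^0$ has Hessian $O(1/m)$ and involves at most two adjacent blocks. So $f^0$ has Hessian $O(1)$, as does the $\varsigma$ term.

*Gates.* Each $\Xi_i$ has Hessian $O(1/m)$. The cubes $\|z-\tau_i\|_\infty<2m$ are disjoint, so at most one gate has a nonzero gradient or Hessian at any point. Its mean-square contribution is $(n/|I_i|)\,O(m^{-2})\|w\|^2=O(\|w\|^2)$.

*Shifts.* Where $\psi'(y_i)\ne0$, we have $r_i\ge y_i\ge q/2$. Hence $\psi(y_i)$ has Hessian $O(q^{-2})$. Different shifts act on different blocks, so their mean-square contribution is

$$\frac1n\sum_in^2\,O(h^2/q^4)\|w_i\|^2=O(\|w\|^2)$$

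by (6). ∎

**Lemma 8 (Certificates Lie at the End).** If $C_1$ is large enough, every $(1/4,m)$-certificate has $y_K>q$.

*Proof.* Let $\lambda$ be its weights and put $a_\lambda=\sum_s\lambda_sa_s$. The $x_i$-block of $\sum_s\lambda_s\nabla f_s$ has norm at most $1/2$. It equals $\nabla r_i-\omega_i\nabla y_i$, where

$$\omega_i\ge3\phi'(y_i)+3\eta'(y_i)\,o_i+\langle a_\lambda,\sigma_i\rangle\psi'(y_i),$$

$$o_i=\mathbf 1[i=1]+\theta(y_{i+1})+\theta(y_{i-1})\,\chi\big((z-\tau_{i-1})/m\big).$$

Terms with out-of-range indices are omitted. The inequality drops nonnegative terms containing $\theta'(y_i)$.

The $\psi'$ term is $O(h/q)$ and is nonzero only where $\phi'=1$. Using (6), fix $C_1$ so that its absolute value is at most $1$. Then

$$\omega_i\ge2\phi'(y_i)+3\eta'(y_i)\,o_i\ge0.$$

Since $\|\nabla r_i\|\le1$, the block has norm at least $2\omega_i-(1+\omega_i)=\omega_i-1$. So $\omega_i<2$. This excludes $y_i\in[m,q]$. It also excludes $y_i\in[-6m,m]$ when $o_i\ge1$.

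Next suppose $y_i<-6m$. Since $|y_i|\le3r_i$, we have $r_i>2m$. Also $\langle\nabla y_i,x_i\rangle=y_i+m^2/r_i<0$. The component of the block along $x_i$ is then at least $\|x_i\|/r_i>1/2$, a contradiction.

Thus each block is either *finished*, with $y_i>q$, or has $y_i\in[-6m,m)$ and $o_i<1$. Block $1$ is finished. If block $i+1$ is finished, then $o_i\ge1$, so block $i$ is finished too. The finished blocks are therefore $1,\dots,i$ for some $i\ge1$. Suppose $i<K$. Then $\tau(x)=\tau_i$.

Because $\sum_sa_s=0$, some objective has $\langle a_s,z\rangle\ge0$. Any objective with $\langle a_s,z\rangle\le-3Z$ lies at least $Z>m$ below that one, so it has weight zero. Thus $\varsigma$ acts as the identity for every objective in the support of $\lambda$. The $z$-block of the gradient is therefore $a_\lambda-\sum_l\nabla_z\Xi_l$, and the gate sum has norm at most $27\sup\|\nabla\chi\|$.

We have $a_\lambda=\Lambda(\lambda_s-\lambda_S)_{s\le k}$, and some weight is at least $1/S$. If another weight were zero, then $\|a_\lambda\|\ge\Lambda/(2S)$ and the $z$-block would have norm at least $1$. So all weights are positive.

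The numbers $\langle a_s,z-\tau_i\rangle$ therefore differ by at most $m$, and they sum to zero. This gives $\|z-\tau_i\|_\infty\le m$. Hence $o_{i+1}\ge1$, contradicting the fact that block $i+1$ is unfinished. ∎

**Lemma 9 (Cost of the Chain).** Let $Q=(K-1)n/32$ and $d_0\ge36K(Q+1)$. An algorithm making at most $Q$ calls outputs a point with $y_K>0$ with probability at most $1/3$ over the instance and its own randomness.

*Proof.* Condition on the algorithm's random seed. Let $f^{[i]}$ be (7) after deleting:

- every term containing $\phi(y_l)$ or $\theta(y_l)$ with $l>i$;
- every gate and shift with index at least $i$.

The losses $f^{[i]}$ depend only on $\pi_1,\dots,\pi_i$ and $\xi_1,\dots,\xi_{i-1}$.

Run the algorithm against a simulated oracle with a stage counter, initially $1$. In stage $i<K$, a query $(j,x,z)$ is a *hit* if $j=j_i$, or if $j\in I_i$ and $\|z-\tau_i\|_\infty<2m$. A hit is answered with $f^{[i+1]}$ and starts stage $i+1$. All other queries in stage $i$ are answered with $f^{[i]}$.

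A query or output issued in stage $i$ is *lucky* if $y_l>0$ for some $l>i$. At a query that is not lucky, every deleted term of the queried losses vanishes together with its gradient. So the simulated and real runs agree unless a query is lucky.

*Luck is rare.* Before stage $l$, the simulation does not use $\pi_l$. For any $x_l$, at most three coordinates $\pi$ satisfy $2x_{l,\pi}>r_l$. A union bound shows that some query or the output is lucky with probability at most $3K(Q+1)/d_0\le1/12$.

*Stages are long.* Condition on $\pi_1,\dots,\pi_i$ and $\xi_1,\dots,\xi_{i-1}$. These determine whether stage $i$ is entered, and they fix its sequence of queries up to the first hit. The triple $\xi_i$ remains uniform. Each $z$ lies in the open cube of at most one possible $\tau_i$. A fixed query is therefore a hit with probability at most

$$\frac1n+\frac1{\Gamma\nu^k}\le\frac2n.$$

So stage $i$ is entered and ends within $n/16$ queries with probability at most $1/8$. Reaching stage $K$ within $Q$ queries requires at least $(K-1)/2$ such stages. By Markov's inequality, this has probability at most $1/4$.

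If nothing is lucky and stage $K$ is not reached, the output has $y_K\le0$. The success probability is thus at most $1/12+1/4=1/3$. ∎

**Proof of Theorem 4.** We may assume $L_0\ge1$. Replace each loss by $4L_0f_{sj}(\,\cdot\,/(2L_0))$. The new instance is mean-square $1$-smooth, and its gaps are at most $C_2Kq$ for some $C_2=O(1)$. Each of its $(1,m)$-certificates gives a $(1/4,m)$-certificate of (7).

*Case $T\ge2C_2q$.* Take $K=\lfloor T/(C_2q)\rfloor\ge2$. By Lemmas 8 and 9, on some realization of the instance, $(K-1)n/32$ calls succeed with probability at most $1/3$. By (6), this budget is

$$\Omega(n+nT/q)=\Omega(n+\sqrt n\,R^{\beta_S}T).$$

*Case $2\le T<2C_2q$.* The claimed bound is $O(n)$ by (6), so it suffices to rule out $n/12$ calls. Draw $j^*$ uniformly from $[n]$ and $w$ uniformly from the four signed coordinate vectors of $\mathbb R^2$. For every $s$, set

$$f_{sj}(x)=\tfrac12\|x\|^2-2n\,\mathbf 1[j=j^*]\langle w,x\rangle.$$

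These losses are $1$-smooth, and each objective has gap $2\le T$. A certificate requires $\|x-2w\|\le1$, and the four such balls are disjoint. With $n/12$ calls, the algorithm finds $j^*$ with probability at most $1/12$. Otherwise its output is independent of $w$. Its success probability is at most $1/12+1/4=1/3$, so the same bound holds on some fixed instance. ∎
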